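# Security Index under Insufficient Excitation: Approximation Thresholds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security index of a linear system with at most $n$ states can be computed exactly from noise-free data that are sufficiently exciting. We study what can still be inferred when the input is persistently exciting only of order $q$. The task is to separate components with index at most $s$ from those with index above $\gamma s$. For $\kappa=\lfloor 2n/q\rfloor\ge1$, we find three regimes for the worst-case number of errors among $c$ components. If $\gamma<\kappa+1$, every method misclassifies at least half of the components. If $\kappa+1\le\gamma<(\lfloor\kappa/2\rfloor+1)^2$, the optimal number of errors is of order $\sqrt c$ for fixed $\kappa$ and $s$. If $\gamma\ge\lfloor(\kappa+2)^2/4\rfloor$, it is positive but bounded independently of $c$. The upper bounds hold for all dimensions. The lower bounds require $s\ge2$, $s-1$ unprotected sensors per actuator, and an even number of actuators in an explicit range. For $\kappa=1$ and for even $\kappa$, the regimes cover every $\gamma\ge1$.

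**Keywords:** Security index, data-driven method, persistency of excitation, fundamental limits, linear systems

## 1. Introduction

An operator with a limited protection budget must decide which actuators and sensors to secure first. The *security index* supports this decision by counting the components that an adversary needs for a stealthy attack on a given target. It was introduced for static estimators by Sandberg et al. (2010). Milošević et al. (2020) and Gracy et al. (2021) developed it for perfectly undetectable attacks on dynamical systems.

Shinohara et al. (2025) defined an index $\rho$ that uses only input/output data and a horizon $L$. They proved that $\rho$ equals the model-based index $\delta$ if $L\ge n$ and the input is persistently exciting of order $n+2L$, hence of order at least $3n$. Order $2n+1$ already identifies the system (Willems et al., 2005), so this guarantee concerns data that determine the model. For a large system, such data may be unavailable, and a coarse ranking of the components may be enough. We therefore ask: *How much of the security index survives when the excitation is too weak to identify the system?*

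Let the excitation order be $q$, and put $\kappa=\lfloor 2n/q\rfloor$. We count the errors made in separating indices at most $s$ from indices above $\gamma s$ among $c$ components. Our contributions are the following.

1. We show that $2\sqrt{\kappa sc}$ errors suffice if $\gamma\ge\kappa+1$. If $\gamma\ge\lfloor(\kappa+2)^2/4\rfloor$, an explicit algorithm makes $O(\kappa^3s)$ errors, whatever the size of the system.
2. Under a condition on the dimensions (Assumption 2), we prove that the threshold $\kappa+1$ is exact. Below it, every method makes at least $c/2$ errors in the worst case.
3. Under the same condition, we prove that order $\sqrt c$ errors are unavoidable for $\gamma<(\lfloor\kappa/2\rfloor+1)^2$, and that $\kappa s$ errors are unavoidable for every $\gamma$. Hence the second threshold is also exact when $\kappa$ is even.

We also bound the error of $\rho$ for every horizon $L\le q/2$, and we give a lower bound on the data length that applies to every fixed input.

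Earlier limits of this kind concern exact conclusions. Markovsky et al. (2023) and Shakouri et al. (2025) studied the necessity of the excitation order in the fundamental lemma. Camlibel and Rapisarda (2024) characterized the data that identify a system, and Camlibel et al. (2025) found the shortest identifying experiment. Kang and You (2022) designed minimal inputs for deciding system properties. We are not aware of earlier bounds on approximating the security index under insufficient excitation.

Section 2 formulates the problem. Section 3 proves the upper bounds, Section 4 constructs the examples behind the lower bounds, and Section 5 concludes.

**Notation.** We write $[a,b]$ for an integer interval and $\operatorname{col}$ for vertical stacking. The columns of the Hankel matrix $\mathcal H_t(v)$ are the length-$t$ windows of the finite sequence $v$. The sequence is *persistently exciting of order $q$* if $\mathcal H_q(v)$ has full row rank.

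A scalar signal on $\mathbb Z$ that vanishes at all sufficiently negative times is identified with the formal series $\sum_k v(k)\zeta^k$, where $\zeta$ is the unit delay. These series form a field $\mathbb F$. For a vector $w$ over $\mathbb F$, $\operatorname{supp}(w)$ is the set of channels that are not identically zero. For $\mathbb F$-subspaces, define
$$\Delta(\mathcal X,\mathcal Y)\triangleq\dim\mathcal X-\dim(\mathcal X\cap\mathcal Y)=\dim(\mathcal X+\mathcal Y)-\dim\mathcal Y .$$

## 2. Problem Formulation

This section describes the data, recalls the two security indices, and defines the error criterion.

### 2.1 System Model and Data Representation

A *plant* is a controllable and observable system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),$$
with at most $n$ states, $m$ actuators, $p$ sensors, and $B$ of full column rank. The last $\nu$ sensors are protected. The other channels of $w=\operatorname{col}(u,y)$ are the *components*. They form the set $\mathcal I=[1,c]$, where $c=m+p-\nu$.

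**Assumption 1.** The plant is unknown, but the bound $n$ is known. One finite noise-free trajectory $w_{\rm d}=\operatorname{col}(u_{\rm d},y_{\rm d})$ is available, and $u_{\rm d}$ is persistently exciting of order $q\ge1$.

A plant is *consistent* if it generates $w_{\rm d}$ from some initial state.

### 2.2 Model-Based and Data-Driven Security Indices

Let $G=\sum_{k\ge1}CA^{k-1}B\zeta^k$. The trajectories that start at rest form the $m$-dimensional space
$$\mathcal B\triangleq\{\operatorname{col}(u,Gu):u\in\mathbb F^m\}.$$
For any subspace $\mathcal X\subseteq\mathbb F^{m+p}$, let
$$\delta_{\mathcal X}(i)\triangleq\min\{|\operatorname{supp}(w)|:w\in\mathcal X,\ i\in\operatorname{supp}(w)\subseteq\mathcal I\},$$
with $\min\emptyset=+\infty$. Enlarging $\mathcal X$ cannot increase $\delta_{\mathcal X}$.

An attack that adds $u^a$ to the input and $y^a$ to the output is perfectly undetectable exactly when $\operatorname{col}(u^a,-y^a)\in\mathcal B$. Every element of $\mathcal B$ can be delayed to start at a nonnegative time. The model-based security index is therefore $\delta=\delta_{\mathcal B}$.

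Gluing together the overlapping windows in Problem (P1) of Shinohara et al. (2025) gives the following description of their index. The value $\rho(i)$ is the least $|\operatorname{supp}(w)|$ over signals $w$ such that

- $i\in\operatorname{supp}(w)\subseteq\mathcal I$ and $w(k)=0$ for $k<0$;
- every length-$2L$ window of $w$ that starts at a time $k\ge-L$ lies in $\operatorname{im}\mathcal H_{2L}(w_{\rm d})$.

### 2.3 Screening Problem

Fix an integer $s\ge1$ and a real number $\gamma\ge1$. Component $i$ is *vulnerable* if $\delta(i)\le s$ and *secure* if $\delta(i)>\gamma s$. A screening method uses the data to select a set $\mathcal A\subseteq\mathcal I$ of flagged components. An *error* is a vulnerable component outside $\mathcal A$ or a secure component in $\mathcal A$.

**Definition 1.** For fixed $n,q,m,c,s$, let $E(\gamma)$ be the least integer with the following property. For every data set satisfying Assumption 1, with any number of protected sensors, some set $\mathcal A$ has at most $E(\gamma)$ errors for every consistent plant.

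Thus $E(\gamma)$ is the best worst-case guarantee of any method, regardless of its computational cost. Our bounds involve
$$\kappa\triangleq\lfloor 2n/q\rfloor,\qquad \gamma_-\triangleq(\lfloor\kappa/2\rfloor+1)^2,\qquad \gamma_+\triangleq\lfloor(\kappa+2)^2/4\rfloor .$$
Note that $\gamma_-=\gamma_+$ for even $\kappa$.

## 3. Security Index under Insufficient Excitation

We define one index for each window length and bound its deviation from $\delta$. We then combine all window lengths.

### 3.1 Definition

For $t\in[1,q]$, let $\mathcal Z_t$ consist of all $w\in\mathbb F^{m+p}$ whose length-$t$ windows all lie in $\operatorname{im}\mathcal H_t(w_{\rm d})$.

Identify a real block row $[\eta_0\ \cdots\ \eta_{t-1}]$ with $\eta=\sum_j\eta_j\zeta^{-j}$, so that $(\eta w)(k)=\sum_j\eta_jw(k+j)$. If $\mathcal N_t$ is the left kernel of $\mathcal H_t(w_{\rm d})$, then
$$\mathcal Z_t=\{w:\eta w=0\text{ for all }\eta\in\mathcal N_t\}.$$
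Hence $\mathcal Z_t$ is an $\mathbb F$-subspace, and we define $\rho_t\triangleq\delta_{\mathcal Z_t}$. The Hankel structure gives
$$\mathcal N_t\subseteq\mathcal N_{t+1},\qquad \zeta^{-1}\mathcal N_t\subseteq\mathcal N_{t+1},\qquad \mathcal Z_{t+1}\subseteq\mathcal Z_t. \tag{1}$$

For a consistent plant, define
$$\mu_t\triangleq\Delta(\mathcal Z_t,\mathcal B),\qquad \sigma_t\triangleq\Delta(\mathcal B,\mathcal Z_t).$$
The number $\mu_t$ counts the equations of the plant that length-$t$ windows miss. The number $\sigma_t$ counts the equations that the data satisfy but the plant does not impose. By (1), $\mu_t$ is nonincreasing and $\sigma_t$ is nondecreasing.

### 3.2 Relation between $\delta(i)$ and $\rho_t(i)$

The first lemma bounds both defects, summed over all window lengths. Its proof uses the rank increments of the observability matrix (see Camlibel and Rapisarda, 2024). It also shifts annihilators, as in proofs of the fundamental lemma (Willems et al., 2005; van Waarde et al., 2020).

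**Lemma 1.** Under Assumption 1, every consistent plant satisfies
$$\sum_{t=1}^q\mu_t\le n,\qquad \sum_{t=1}^q\sigma_t\le n .$$

*Proof.* Let $o_t=\operatorname{rank}\operatorname{col}(C,CA,\dots,CA^{t-1})$ and $o_0=0$. The length-$t$ trajectories of the plant, with arbitrary initial state, form a real space of dimension $mt+o_t$. Its annihilator $\mathcal L_t$ has real dimension $pt-o_t$. It is contained in $\mathcal N_t$, and it annihilates $\mathcal B$.

We first bound $\mu_t$. The map $\eta\mapsto\eta_{t-1}$ on $\mathcal L_t$ has kernel $\mathcal L_{t-1}$, where $\mathcal L_0=\{0\}$. Thus $\mathcal L_t$ contains $p-(o_t-o_{t-1})$ rows whose last coefficients are linearly independent. These rows are independent over $\mathbb F$: after multiplication by $\zeta^{t-1}$, one of their maximal minors has a nonzero constant term. They annihilate $\mathcal B+\mathcal Z_t$, so
$$m+\mu_t=\dim(\mathcal B+\mathcal Z_t)\le m+o_t-o_{t-1}.$$
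Summing gives $\sum_t\mu_t\le o_q\le n$.

Next, $\sigma_t$ is the $\mathbb F$-rank of the rows in $\mathcal N_t$, regarded as functionals on $\mathcal B$. By (1), we can choose rows $\eta^1,\dots,\eta^{\sigma_q}$ that are independent on $\mathcal B$ and such that the first $\sigma_t$ of them lie in $\mathcal N_t$ for every $t$. Let $t_j=\min\{t:\sigma_t\ge j\}$. Again by (1), the rows
$$\zeta^{-l}\eta^j,\qquad j\in[1,\sigma_q],\quad l\in[0,q-t_j],$$
belong to $\mathcal N_q$. Their number is $\sum_j(q-t_j+1)=\sum_t\sigma_t$.

A nontrivial real combination of these rows is a nontrivial $\mathbb F$-combination of the $\eta^j$, so it does not annihilate $\mathcal B$. The rows are therefore independent over $\mathbb R$ modulo $\mathcal L_q$. Persistency of excitation gives $\operatorname{rank}\mathcal H_q(w_{\rm d})\ge mq$, and hence $\dim_{\mathbb R}\mathcal N_q\le pq$. Consequently,
$$\sum_t\sigma_t\le pq-(pq-o_q)\le n. \qquad\square$$

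The second lemma turns a bound on $\Delta$ into a comparison of indices. It is a componentwise version of the cancellation argument behind generalized Hamming weights (Wei, 1991).

**Lemma 2.** Let $\Delta(\mathcal X,\mathcal Y)\le h$, and let $s'\ge1$ be an integer. At most $hs'$ components $i$ satisfy both $\delta_{\mathcal X}(i)\le s'$ and $\delta_{\mathcal Y}(i)>(h+1)s'$.

*Proof.* Call $w\in\mathcal X$ *light* if $\operatorname{supp}(w)\subseteq\mathcal I$ and $|\operatorname{supp}(w)|\le s'$. The image of $\mathcal X$ modulo $\mathcal Y$ has dimension at most $h$. We can thus choose at most $h$ light vectors $w^j$ whose span contains every light vector modulo $\mathcal Y$. Their supports cover at most $hs'$ components.

Let $i$ lie outside these supports, and let $w$ be light with $w_i\ne0$. For suitable $\lambda_j\in\mathbb F$, the vector $w-\sum_j\lambda_jw^j$ lies in $\mathcal Y$. Its $i$th entry is $w_i$, and its support is a subset of $\mathcal I$ of size at most $(h+1)s'$. Hence $\delta_{\mathcal Y}(i)\le(h+1)s'$. $\square$

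These lemmas give a guarantee for the original index $\rho$ at every horizon $L\le q/2$.

**Proposition 3.** Suppose that Assumption 1 holds and $1\le L\le q/2$. Put
$$\mu=\left\lfloor\frac{n}{L+1}\right\rfloor,\qquad \sigma=\left\lfloor\frac{n}{q-2L+1}\right\rfloor .$$
For every integer $s\ge1$:

1. at most $\mu s$ components satisfy $\rho(i)\le s$ and $\delta(i)>(\mu+1)s$;
2. at most $\sigma s$ components satisfy $\delta(i)\le s$ and $\rho(i)>(\sigma+1)s$.

*Proof.* Every element of $\mathcal Z_{2L}$ can be delayed to vanish at negative times, so $\rho\le\rho_{2L}$. Now let $w$ be feasible in the definition of $\rho$. A length-$(L+1)$ window of $w$ that starts before time $-L$ is zero. Every other such window is the initial part of a vector in $\operatorname{im}\mathcal H_{2L}(w_{\rm d})$. Thus $w\in\mathcal Z_{L+1}$, and $\rho_{L+1}\le\rho$.

Lemma 1 and monotonicity give $\mu_{L+1}\le\mu$ and $\sigma_{2L}\le\sigma$. Apply Lemma 2 to the pairs $(\mathcal Z_{L+1},\mathcal B)$ and $(\mathcal B,\mathcal Z_{2L})$. $\square$

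The case $\mu=\sigma=0$ is exactly the equivalence theorem of Shinohara et al. (2025).

### 3.3 Screening Rules and Computation

The best window length depends on the unknown plant. Algorithm 1 avoids choosing one by adding a score over all lengths.

> **Algorithm 1.** Screening from data
>
> **Input:** $w_{\rm d}$, $\mathcal I$, $n$, $q$, $s$. **Output:** the flagged set $\mathcal A$.
>
> 1. For $t\in[1,q]$ and $i\in\mathcal I$, compute $\beta_t(i)=\min\{\lceil\rho_t(i)/s\rceil-1,\ \kappa+1\}$.
> 2. Return $\mathcal A=\{i\in\mathcal I:\sum_{t=1}^q\beta_t(i)\le n\}$.

**Theorem 4.** Suppose that Assumption 1 holds.

1. If $\gamma\ge\gamma_+$, Algorithm 1 makes at most $s\kappa(\kappa+1)(\kappa+5)/6$ errors for every consistent plant.
2. If $\gamma\ge\kappa+1$, then $E(\gamma)\le2\sqrt{\kappa sc}$.

*Proof.* Both parts use the inequality $2n<(\kappa+1)q$.

For part 1, fix a consistent plant. First, let $i$ be vulnerable and not flagged. Then $\sum_t\beta_t(i)>n\ge\sum_t\sigma_t$, so $\beta_t(i)>\sigma_t$ for some $t$. With $h=\sigma_t$, this gives $h\le\kappa$ and
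$$\delta_{\mathcal B\cap\mathcal Z_t}(i)\ge\rho_t(i)>(h+1)s .$$
The spaces $\mathcal B\cap\mathcal Z_t$ are nested, so each value of $h$ corresponds to at most one space. By Lemma 2, each $h$ accounts for at most $hs$ such components.

Second, let $i$ be secure and flagged. Then $\sum_t(\beta_t(i)+\mu_t)\le2n$, so $\beta_t(i)+\mu_t\le\kappa$ for some $t$. Put $h=\mu_t$ and $s'=(\kappa-h+1)s$. Since $(h+1)(\kappa-h+1)\le\gamma_+$, we have
$$\delta_{\mathcal B+\mathcal Z_t}(i)\le\rho_t(i)\le s',\qquad \delta(i)>\gamma s\ge(h+1)s' .$$
The spaces $\mathcal B+\mathcal Z_t$ are also nested. By Lemma 2, each $h$ accounts for at most $h(\kappa-h+1)s$ such components. The total number of errors is at most
$$s\sum_{h=0}^{\kappa}h(\kappa-h+2)=\frac{s\kappa(\kappa+1)(\kappa+5)}6 .$$

For part 2, we may assume $\kappa\ge1$, because part 1 covers $\kappa=0$. Take two consistent plants, and mark the quantities of the second by a prime. For every $t$,
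$$\Delta(\mathcal B,\mathcal B')\le\Delta(\mathcal B,\mathcal Z_t)+\Delta(\mathcal Z_t,\mathcal B')=\sigma_t+\mu'_t .$$
Summing over $t$ and using Lemma 1 gives $\Delta(\mathcal B,\mathcal B')\le\kappa$. By Lemma 2, at most $\kappa s$ components are vulnerable for the first plant and secure for the second.

Put $\tau=\sqrt{\kappa sc}$, and start with $\mathcal A=\emptyset$. While some consistent plant has more than $\tau$ vulnerable components outside $\mathcal A$, add all its vulnerable components to $\mathcal A$. This stops after at most $c/\tau$ steps. For any consistent plant, at most $\tau$ vulnerable components then remain unflagged. Each step has added at most $\kappa s$ of its secure components. It therefore has at most $\tau+\kappa sc/\tau=2\tau$ errors. $\square$

**Remark 5.** To compute $\rho_t$, stack a real basis of $\mathcal N_t$ into a polynomial matrix in $\zeta^{-1}$. Then $\rho_t(i)$ is the least size of a set $\Gamma\subseteq\mathcal I$ containing $i$ such that column $i$ lies in the $\mathbb F$-span of the other columns in $\Gamma$. Algorithm 1 needs only sets of size at most $(\kappa+1)s$, so it uses at most $qc^{(\kappa+1)s}$ normal-rank computations. We make no efficiency claim for the rule in part 2.

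## 4. Fundamental Limits

We now construct plants that generate the same data but have different security indices. Throughout this section, $s\ge2$.

### 4.1 Common Structure of the Examples

Each actuator $j$ has $s-1$ unprotected *local sensors*, all with output $\zeta u_j$. The actuator and its local sensors form *group $j$*. All other sensors are protected, with transfer matrix $G_{\mathcal S}$. Thus $c=sm$.

In any element of $\mathcal B$, the channels of a group are either all zero or all nonzero. Every component of group $j$ therefore has index
$$s\cdot\min\{|\operatorname{supp}(u)|:G_{\mathcal S}u=0,\ u_j\ne0\}. \tag{2}$$

The local sensors need $m$ states, which store $\zeta u$. They also make $I_m$ a submatrix of $CB$, so $B$ has full column rank in every realization. To obtain a plant, it thus suffices to give a realization with at most $n$ states and pass to a minimal one.

For $M\ge h$, let $V_{h,M}$ be the $h\times M$ Vandermonde matrix with entry $j^l$ in row $l$ and column $j$. Any $h$ of its columns are independent. Hence a nonzero vector in its kernel over $\mathbb F$ has at least $h+1$ nonzero entries. If $M\ge h+1$, appending the all-ones row preserves full row rank.

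The following lemma supplies the data.

**Lemma 6.** Let $P,P'\in\mathbb R^{r\times m}$ be such that $\operatorname{col}(P,P')$ has full row rank. Let $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_r)$, where each $\psi_l$ is a polynomial in $\zeta$ of degree at least $q$. Then there is a finitely supported input $u$, zero at negative times, that satisfies $P'u=\Psi Pu$ and is persistently exciting of order $q$ on $[0,N-1]$ for all large $N$.

*Proof.* A constant invertible change of input coordinates preserves persistency of excitation. We may therefore assume that $Pu=\operatorname{col}(u_1,\dots,u_r)$ and $P'u=\operatorname{col}(u_{r+1},\dots,u_{2r})$. With $e_j$ the unit vectors, the pulses
$$e_l+\psi_le_{r+l}\quad(l\in[1,r]),\qquad e_j\quad(j\in[2r+1,m])$$
satisfy the constraint. Let $u$ be a sum of delayed copies of these pulses, with at least $q$ zero samples before, between, and after them.

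Every nonzero length-$q$ window of each pulse is a column of $\mathcal H_q(u)$. A left null vector of this matrix thus gives a row $[f_1\ \cdots\ f_m]$ of polynomials in $\zeta$, of degree less than $q$, that annihilates every pulse. This means that $f_j=0$ for $j>2r$ and $f_l=-\psi_lf_{r+l}$ for $l\le r$. Since $\deg\psi_l\ge q$, all entries vanish. $\square$

### 4.2 Two Plants with Opposite Rankings

**Proposition 7.** Let $1\le h\le M\le m/2$ and $m+h\lceil q/2\rceil\le n$. There are two stable plants, consistent with one data set satisfying Assumption 1, and two disjoint sets of $sM$ components with the following properties.

1. In the first plant, the components of the first set have index at least $(h+1)s$, and those of the second set have index $s$.
2. In the second plant, the roles of the two sets are exchanged.
3. If $M=h$, the larger indices are $+\infty$.

*Proof.* Let $u^{(1)}$ and $u^{(2)}$ collect two disjoint sets of $M$ actuators, and let $V=V_{h,M}$. Choose integers $d_l\ge\lceil q/2\rceil$ with $d_1+\dots+d_h=n-m$. Put $D=\operatorname{diag}(\zeta^{d_1},\dots,\zeta^{d_h})$. The protected outputs of the two plants are
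$$y_{\mathcal S}=\zeta DVu^{(1)}\qquad\text{and}\qquad y_{\mathcal S}=\zeta\left(I-\tfrac12D\right)^{-1}Vu^{(2)} .$$

The first plant adds delay lines of lengths $d_l$ to the states $\zeta u$. The second adds the stable filters $z^{d_l-1}/(z^{d_l}-\frac12)$, where $z=\zeta^{-1}$. Both realizations have $n$ states.

The two zero-state responses agree whenever
$$Vu^{(2)}=D\left(I-\tfrac12D\right)Vu^{(1)} .$$
The diagonal entries of $D(I-\frac12D)$ have degrees $2d_l\ge q$, so Lemma 6 provides common data.

The condition $G_{\mathcal S}u=0$ reads $Vu^{(1)}=0$ in the first plant and $Vu^{(2)}=0$ in the second. Claims 1 and 2 follow from (2) and the kernel property of $V$. If $M=h$, then $V$ is invertible, which gives claim 3. $\square$

The protected channels of the two plants have disjoint poles, so their orders add in the constraint on the input. Each plant then needs only about $q/2$ states per protected sensor. This matches the factor $2$ in $\kappa=\lfloor2n/q\rfloor$.

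### 4.3 A Grid of Plants

For $\gamma\ge\kappa+1$, the proof of Theorem 4 shows that two consistent plants conflict on at most $2\kappa s$ components. A lower bound that grows with $c$ therefore needs many plants. The next construction uses the distance property of product codes (Elias, 1954).

**Proposition 8.** Let $h\ge1$, $R\ge h+1$, $2R^2\le m$, and $m+hq\le n$. There are $2R$ stable plants, consistent with one data set satisfying Assumption 1, with the following property. If $\gamma<(h+1)^2$, every set $\mathcal A$ has at least $sR/2$ errors for one of them.

*Proof.* Arrange $R^2$ of the inputs in an $R\times R$ matrix $U$. Use further inputs to form vectors $v_0,\dots,v_R$ of length $h$. There are enough inputs because $h(R+1)<R^2$. Any remaining input feeds only its local sensors. With $V=V_{h,R}$, define
$$\xi_a=V(U_{a,\cdot})^\top,\qquad \chi_b=VU_{\cdot,b},\qquad a,b\in[1,R].$$
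Choose integers $d_l\ge q$ with $d_1+\dots+d_h=n-m$, and put $D=\operatorname{diag}(\zeta^{d_1},\dots,\zeta^{d_h})$.

Every plant has the protected outputs $\zeta v_0,\dots,\zeta v_R$. It also has protected outputs $y_0,\dots,y_R$, each of length $h$. In *row plant $a$*, these are
$$y_0=0,\qquad y_a=\zeta\Big(Dv_0-\sum_{a'\ne a}\xi_{a'}\Big),\qquad y_{a'}=\zeta\xi_{a'}\quad(a'\in[1,R]\setminus\{a\}).$$
In *column plant $b$*, they are
$$y_0=\zeta(\chi_b-Dv_b),\qquad y_a=\zeta\xi_a\quad(a\in[1,R]).$$
Each plant is realized by the states $\zeta u$ and $h$ delay lines of lengths $d_l$. The realization is stable and has $n$ states.

All $2R$ zero-state responses agree whenever
$$\sum_{a=1}^R\xi_a=Dv_0,\qquad \chi_b=Dv_b\quad(b\in[1,R]). \tag{3}$$
The left-hand sides of (3) are the entries of $\mathbf 1^\top UV^\top$ and $VU$. Since $\operatorname{col}(V,\mathbf 1^\top)$ has full row rank, the pair $(VU,\mathbf 1^\top U)$ can take any value. Since $V$ has full row rank, these entries are independent linear forms in $U$. Lemma 6 applies, with $Pu=\operatorname{col}(v_0,\dots,v_R)$, and provides common data.

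Now consider the group of the actuator $U_{ab}$. In row plant $a$, no protected output depends on row $a$ of $U$. The group thus has index $s$.

In column plant $b$, zero protected outputs force $v_0=\dots=v_R=0$, $\chi_b=0$, and $\xi_1=\dots=\xi_R=0$. If $U_{ab}\ne0$, then column $b$ has at least $h+1$ nonzero entries. Each row through one of these entries also has at least $h+1$ nonzero entries. By (2), the group has index at least $(h+1)^2s>\gamma s$.

A component of this group is therefore an error for row plant $a$ if it is unflagged, and for column plant $b$ if it is flagged. The errors of the $2R$ plants sum to at least $sR^2$, so one plant has at least $sR/2$. $\square$

### 4.4 Thresholds for the Screening Problem

The examples match Theorem 4 under the following condition.

**Assumption 2.** We have $\kappa\ge1$, $s\ge2$, and $c=sm$. The number $m$ is even and satisfies
$$2(\kappa+1)^2\le m\le n-\kappa\lceil q/2\rceil .$$

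For instance, let $q=\lfloor\theta n\rfloor$ with $0<\theta<2$ and $2/\theta$ not an integer. For large $n$, we have $\kappa=\lfloor2/\theta\rfloor$, and $m$ may range from a constant to a fixed positive fraction of $n$.

**Theorem 9.** Under Assumptions 1 and 2, the optimal number of errors satisfies the following bounds.

| Range of $\gamma$ | Lower bound on $E(\gamma)$ | Upper bound on $E(\gamma)$ |
|---|---|---|
| $1\le\gamma<\kappa+1$ | $c/2$ | $c$ |
| $\kappa+1\le\gamma<\gamma_-$ | $\sqrt{sc}/5$ | $2\sqrt{\kappa sc}$ |
| $\gamma\ge\gamma_+$ | $\kappa s$ | $s\kappa(\kappa+1)(\kappa+5)/6$ |

The lower bounds also hold for the expected number of errors of any randomized screening method.

*Proof.* The first upper bound is trivial, and the other two are Theorem 4.

For the first lower bound, apply Proposition 7 with $h=\kappa$ and $M=m/2$. Each of the $c$ components is vulnerable in one plant and secure in the other. For any $\mathcal A$, the errors of the two plants therefore sum to $c$.

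For the third lower bound, take $h=M=\kappa$ instead. The errors of the two plants then sum to at least $2\kappa s$, for every $\gamma$.

For the second lower bound, the range of $\gamma$ is empty unless $\kappa\ge2$. Apply Proposition 8 with $h=\lfloor\kappa/2\rfloor$ and $R=\lfloor\sqrt{m/2}\rfloor$. Its hypotheses hold because $R\ge\kappa+1$ and $hq\le\kappa\lceil q/2\rceil$. Since $R\ge\frac23\sqrt{m/2}$, we obtain
$$sR/2\ge s\sqrt m/5=\sqrt{sc}/5 .$$

Each argument bounds the sum of the errors over a fixed finite family of plants, for every $\mathcal A$. Taking expectations gives the claim for randomized methods. $\square$

In the first regime, no method has a better worst-case guarantee than flagging each component by a fair coin. For a numerical illustration, take $q=4n/5$, $s=2$, and an even $m$ with $18\le m\le n/5$, so that $\kappa=2$. Then:

- separating index at most $2$ from index at least $6$ costs at least $c/2$ errors;
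- separating it from index at least $7$ or $8$ costs $\Theta(\sqrt c)$ errors;
- separating it from index at least $9$ costs between $4$ and $14$ errors.

**Remark 10.** The results also locate, up to an additive constant, the excitation order that guarantees exact indices for all plants. If $q\ge2n+1$, Lemma 1 gives $\mu_{n+1}=\sigma_{n+1}=0$, so $\rho_{n+1}=\delta$. If $n\ge3$ and $q=2n-4$, Proposition 7 with $m=s=2$ and $h=M=1$ shows that the data can fail to distinguish index $2$ from index $+\infty$.

### 4.5 Data Length for an Arbitrary Input

The inputs above are unfavorable among those of a given excitation order. The last result applies to every input of a given length.

**Proposition 11.** Let $\gamma\ge1$ be an integer, $m\ge2\gamma$, $c=sm$, and
$$1\le N\le\frac m2\left\lfloor\frac{n-m}{\gamma}\right\rfloor .$$
For every input of length $N$, there are two plants with the same zero-state response to it such that every set $\mathcal A$ has at least $c/4$ errors for one of them.

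*Proof.* Put $d=\lfloor(n-m)/\gamma\rfloor$, and extend the input $u$ by zero. Let $\Lambda$ be the real space of polynomial rows $f(\zeta)$ of degree less than $d$ such that $fu$ vanishes on $[0,N-1]$. Then $\dim_{\mathbb R}\Lambda\ge md-N\ge md/2$.

Let $r$ be the dimension of the $\mathbb F$-span of $\Lambda$. Choose a matrix $P$ of $r$ rows from $\Lambda$ that are independent over $\mathbb F$, and a set $J$ of $r$ columns with $P_J$ invertible. An element of $\Lambda$ is determined by its entries in $J$. Hence $\dim_{\mathbb R}\Lambda\le rd$, and $r\ge m/2\ge\gamma$.

Each $\gamma\times\gamma$ minor of $QP_J$ is a polynomial in the entries of $Q\in\mathbb R^{\gamma\times r}$. It is not the zero polynomial, because any $\gamma$ columns of $P_J$ contain an invertible $\gamma\times\gamma$ submatrix. We can therefore fix a real $Q$ for which all these minors are nonzero.

Give both plants the local sensors and the protected outputs $\zeta u_j$ for $j\notin J$. Add $\gamma$ protected outputs, equal to $0$ in the first plant and to $\zeta QPu$ in the second. Each added output is a finite impulse response of degree at most $d$, which needs at most $d$ states. Both plants thus have at most $m+\gamma d\le n$ states, and their responses agree on $[0,N-1]$.

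By (2), the groups in $J$ have index $s$ in the first plant and at least $(\gamma+1)s$ in the second. The errors of the two plants sum to at least $sr\ge c/2$. $\square$

Conversely, take $q=\lfloor2n/\gamma\rfloor+1$, so that $\kappa+1\le\gamma$. Consider the input of length $(m+1)q-1$ with $u(jq-1)=e_j$ for $j\in[1,m]$ and zeros elsewhere. Its depth-$q$ Hankel matrix is a permutation matrix, so Theorem 4 gives at most $2\sqrt{\gamma sc}$ errors.

For $c=sm$, $n\ge2m$, and $m>64\gamma$, the shortest fixed input that guarantees fewer than $c/4$ errors therefore has length $\Theta(mn/\gamma)$. The plants in Proposition 11 depend on the input, so this statement does not cover guarantees that hold only with high probability over a random input.

## 5. Conclusion

Data with excitation order $q$ separate security indices that differ by a factor of more than $\lfloor2n/q\rfloor+1$, apart from $O(\sqrt{\kappa sc})$ components. Under Assumption 2, neither this factor nor the growth rate $\sqrt c$ for $\kappa+1\le\gamma<\gamma_-$ can be improved. A factor quadratic in $\kappa$ makes the number of errors independent of the size of the system. For odd $\kappa\ge3$, the growth of $E(\gamma)$ on the interval $\gamma_-\le\gamma<\gamma_+$ remains open, as do the exact thresholds outside Assumption 2.
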